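# A SPARSE HALL–LI THEOREM: MODEL-FREE VARIABLE SELECTION WITHOUT THE LINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Variable selection by inverse regression needs no model for the response, but it relies on the linearity condition for the predictors. The usual justification of this condition, the theorem of Hall and Li, concerns uniformly distributed directions and says nothing about sparse ones. We prove a sparse counterpart. For all but a polynomially small fraction of the positions and signs of the relevant predictors, the least squares coefficients of a transformed response are entrywise close to a vector in the reduction subspace. The hypotheses on the predictors involve only their bivariate marginals, and the exponents in the bound are sharp. Suppose the $p$ predictors are pairwise weakly dependent and the $q$ relevant ones have comparable effects, with $C\le q\le p^{1-\epsilon}$. Then a polynomial-time estimator selects exactly the relevant predictors from $O(q\log p)$ observations, which is the optimal order. For large fixed $q$, the SCAD max estimator of Wu and Li is also selection consistent. The results cover designs for which the linearity condition fails even asymptotically and the unpenalized estimator is inconsistent.

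*Key words and phrases:* Central subspace, diverging dimension, linearity condition, SCAD, sliced inverse regression, variable selection.

## 1. Introduction

Sufficient dimension reduction (Li (1991), Cook (1998)) offers a way to find the relevant predictors of a high-dimensional regression before any model has been chosen. Its simplest methods regress a few transformations of the response linearly on the predictors. They pay for their freedom from a model with a strong assumption on the predictor distribution, and it is widely hoped that this assumption becomes harmless as the number of predictors grows. In this article we determine in what sense that hope is justified for variable selection.

Specifically, let $Y$ depend on $X\in\mathbb R^p$ only through $\mathbb B^TX$, where the $p\times d$ matrix $\mathbb B$ has $q$ nonzero rows. The linearity condition requires $E(X\mid \mathbb B^TX)$ to be linear. It places the least squares coefficient of every transformation $f(Y)$ in the span of $\mathbb B$ (Brillinger (1982), Li and Duan (1989), Yin and Cook (2002)). Wu and Li (2011) built a penalized estimator on this fact and proved selection consistency for fixed $q$ and $p=o(n^{1/4})$. They appealed to Hall and Li (1993) for the asymptotic validity of the condition. However, that theorem and its extensions (Leeb (2013), Steinberger and Leeb (2018)) hold for most $\mathbb B$ under the rotation invariant measure, which gives the sparse matrices mass zero.

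Later work on inverse regression reached $p\gg n$, but kept linearity or normality (Yu, Dong, and Shao (2016), Neykov, Liu, and Cai (2016), Lin, Zhao, and Liu (2018, 2019)). Other approaches use a known predictor density (Yang, Balasubramanian, and Liu (2017)), or fit the link of a single-index model (Alquier and Biau (2013)). For independent coordinates, the bias of linear estimators was bounded by Ai et al. (2014) and Goldstein and Wei (2019). Closest to our work, Erdogdu, Bayati, and Dicker (2016) obtained an entrywise bound of order $1/q$ for a single well-spread index, and deduced support recovery for the population lasso with identity covariance. They require the whitened predictors to have independent coordinates, or to satisfy conditional moment identities akin to linearity. We assume nothing about the joint law of three or more predictors beyond what its bivariate marginals imply.

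We replace the rotations of Hall and Li by the signed permutations of the coordinates, which preserve sparsity. Let $\mu$ be the largest row norm of an orthonormal basis $\mathbb B$. For smooth regressions and pairwise weakly dependent predictors, we show that for nearly all signed permutations of the rows of $\mathbb B$, each of the $p$ least squares coefficients has bias
$$O(\mu^2+p^{-1/2+\epsilon}).$$
When the rows have comparable size, the signal is of the larger order $\mu\asymp q^{-1/2}$. The Euclidean norm of the bias need not tend to zero, so the linearity condition can fail by a fixed amount. The failure is spread so thinly over the predictors that regularization removes it.

For variable selection, this gives exact recovery with $n\asymp q\log p$, the order known for normal predictors. The covariance matrix is unknown, neither it nor its inverse need be sparse, and eight marginal moments suffice. We also show that the algorithm of Wu and Li (2011) reaches the oracle estimator in two steps, provided its penalty level is kept above the bias. To our knowledge, these are the first selection guarantees for unknown links under assumptions on bivariate marginals alone.

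Several ideas come from elsewhere. Random supports and signs were used for the linear model by Candès and Plan (2009). Bobkov (2004) used Bessel's inequality to prove a central limit theorem for most subset sums of an orthonormal system. A normal approximation, even at the Berry–Esseen rate $\mu$, is too coarse here, because its error is as large as the signal. Our main step nests one Lindeberg martingale argument, smoothed as in Bolthausen (1982), inside another. The inner argument bounds the jumps of the outer one, and this gains the second factor of $\mu$.

Section 2 contains the sparse Hall–Li theorem, and Section 3 applies it to variable selection. Section 4 gives examples that establish sharpness, and Section 5 is a discussion. The technical conditions and the two longer proofs are in the Appendices.

## 2. Dimension Reduction for Most Sparse Subspaces

### 2.1. Response transformations and placements

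The predictors are standardized to have mean zero and variance one, and $\Sigma=\mathrm{Cov}(X)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and $B_{j\cdot}$ for the $j$th row of $B$. The vector $G$ is standard normal in $\mathbb R^d$.

Fix $q\le p/2$ and nonzero vectors $b_1,\dots,b_q\in\mathbb R^d$ with
$$\sum_{a=1}^q b_ab_a^T=I_d,\qquad \mu=\max_a|b_a|.$$
These are the nonzero rows of an orthonormal basis of an arbitrary sparse subspace. A *placement* is a sequence $(j_a,s_a)_{a\le q}$ of distinct indices $j_a\in\{1,\dots,p\}$ and signs $s_a=\pm1$. It determines the set $S=\{j_1,\dots,j_q\}$ and the matrix $\mathbb B$ whose row $j_a$ is $s_ab_a^T$, with all other rows zero. Thus
$$Z=\mathbb B^TX=\sum_{a=1}^q s_ab_aX_{j_a}.$$
Let $\Pi$ be the uniform distribution on placements. The symbol $E$ never averages over the placement.

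Given $X$, the response has law $\mathcal K(\cdot\mid Z)$, where the Markov kernel $\mathcal K$ is unknown. When $\mathbb B$ spans the central subspace, $S$ is the set of relevant predictors. For transformations $f=(f_1,\dots,f_h)^T$, put $g_k(z)=\int f_k(y)\,\mathcal K(dy\mid z)$ and
$$B_0=\Sigma^{-1}E\{Xf(Y)^T\},\qquad M=\big(E\nabla g_1(G),\dots,E\nabla g_h(G)\big),\qquad B_*=\mathbb BM. \tag{2.1}$$
Here $B_0$ is the matrix of population least squares coefficients. For standard normal $X$, Stein's lemma gives $B_0=B_*$, and the coverage condition says that $M$ has rank $d$. In general, $B_0$ need not be sparse.

We measure dependence among the predictors by
$$\tau^2=\frac1p\max_{r=1,2,3}\lambda_{\max}\{\mathrm{Cov}(X_1^r,\dots,X_p^r)\}. \tag{2.2}$$
This depends only on bivariate marginals. Always $\tau\ge p^{-1/2}$, and Remark 4 in Appendix A lists broad classes for which $\tau=O(p^{-1/2})$.

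For $\alpha\in(1,3)$ with $\alpha\ne2$, let $\mathcal H(\alpha,L)$ be the following class of functions on $\mathbb R^d$. Their partial derivatives of orders $1,\dots,\lfloor\alpha\rfloor$ are bounded by $L$, and those of order $\lfloor\alpha\rfloor$ are Hölder continuous with exponent $\alpha-\lfloor\alpha\rfloor$ and constant $L$. Fix arbitrary $A,\epsilon>0$, and put
$$\nu=\min(\alpha,2),\qquad \eta=\mu^\nu+\tau p^\epsilon. \tag{2.3}$$

Conditions (i)–(iii) of Appendix A require eighth marginal moments at most $K$, eigenvalues of $\Sigma$ in $[1/\kappa,\kappa]$, and bounded $f_k$ with $g_k\in\mathcal H(\alpha,L)$. Unless stated otherwise, constants $C$ depend only on $d,K,\kappa,\alpha,L,A,\epsilon$. They do not depend on $n,p,q,h$ or the $b_a$.

### 2.2. Asymptotic properties

We reveal the placement one pair at a time. Let $\Pi_a$ denote conditional expectation under $\Pi$ given the first $a-1$ pairs. The second part of the following lemma is a form of the inequality of Freedman (1975).

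**Lemma 1.** (a) *Let $V$ be a square integrable function of $X$, which may depend on the first $a-1$ pairs. For $r=1,2,3$,*
$$\Pi_a\{\mathrm{Cov}(V,X_{j_a}^r)^2\}\le2\tau^2E(V^2).$$
(b) *Let $\xi_a$ be a function of the first $a$ pairs. Suppose that, for a constant $R>0$,*
$$\max_a|\xi_a|\le R,\qquad \sum_a|\Pi_a\xi_a|\le R,\qquad \sum_a\Pi_a(\xi_a^2)\le R^2p^{-2\epsilon}.$$
*Then $\Pi\{|\sum_a\xi_a|>(1+A/\epsilon)R\}\le3p^{-A}$.*

**Proof of Lemma 1.** Put $c_j=\mathrm{Cov}(V,X_j^r)$. Then
$$|c|^2=\mathrm{Cov}\Big(V,\sum_jc_jX_j^r\Big)\le\{E(V^2)\}^{1/2}\tau\sqrt p\,|c|,$$
so $|c|^2\le\tau^2pE(V^2)$. Part (a) follows because $j_a$ is conditionally uniform on at least $p/2$ indices.

For (b), let $y_a=(\xi_a-\Pi_a\xi_a)/(2R)$, so that $|y_a|\le1$. For $\theta\ge0$, the inequality $e^{\theta y}\le1+\theta y+e^\theta y^2$ on $[-1,1]$ gives $\Pi_ae^{\pm\theta y_a}\le\exp\{e^\theta\Pi_a(y_a^2)\}$. Take $e^\theta=p^{2\epsilon}$. Then $\exp(\pm\theta\sum_ay_a)$ has mean at most $e^{1/4}$. Markov's inequality for the events $\pm\sum_a y_a>A/(2\epsilon)$ finishes the proof. ∎

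Our main result is an approximate Stein identity that holds against an arbitrary test variable.

**Theorem 1.** *Assume Conditions* (i) *and* (ii). *Let $g\in\mathcal H(\alpha,L)$, and let $U$ be a function of $X$ with $E(U)=0$ and $E(U^2)\le1$. Neither may depend on the placement. Then*
$$\Pi\Big[\,\big|E\{Ug(Z)\}-E(UZ^T)\,E\nabla g(G)\big|>C\eta\,\Big]\le p^{-A}.$$

The proof is in Appendix B. The exceptional fraction is polynomially small in $p$ even when $q$ is fixed, so all $p$ predictors can be treated at once.

**Corollary 1.** *Under Conditions* (i)–(iii), *all but a fraction $p^{-A}$ of the placements satisfy*
$$\|B_0-\mathbb BM\|_{\max}\le C\big(\mu^{\min(\alpha,2)}+\tau p^\epsilon\big).$$

**Proof of Corollary 1.** The variable $U_j=(\Sigma^{-1}X)_j$ has mean zero and variance at most $\kappa$. Moreover $E\{U_jg_k(Z)\}=(B_0)_{jk}$ and $E(U_jZ^T)=\mathbb B_{j\cdot}$. Apply Theorem 1, with $A+2$ in place of $A$, to each of the at most $p^2$ pairs $(j,k)$. ∎

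**Remark 1.** The conclusion of Hall and Li (1993) is in Euclidean norm, and Example 4.1 shows that no such conclusion holds here. Examples 4.1 and 4.2 also show that both terms in Corollary 1 are needed, apart from the factor $p^\epsilon$. Since $\nu>1$, the first term is $o(\mu)$ as $\mu\to0$. For merely Lipschitz links the bias can be of order $\mu$.

## 3. Variable Selection

### 3.1. Regularization by thresholding the row maximum

When $p>n$ we cannot invert $\Sigma$ accurately. For most placements a crude inverse is enough, because its errors have little overlap with $S$.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations, split into two halves. Assume $\log p\le n$, and put
$$\zeta=\sqrt{\frac{\log p}{n}},\qquad\gamma=\sqrt\zeta.$$
The *clipped mean* of a variable $W$ over one half is the average of its values after projection onto $[-1/\zeta,1/\zeta]$. Clipping changes the expectation by at most $\zeta E(W^2)$. If $E(W^2)\le C$, Bernstein's inequality therefore gives
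$$|\text{clipped mean}-E(W)|\le C\zeta\quad\text{with probability at least }1-p^{-A}. \tag{3.1}$$

The estimator has three steps.

1. Let $\hat\Sigma_{jl}$ be the clipped mean of $X_jX_l$ over the first half. With $e_j$ the $j$th coordinate vector, solve the convex quadratic programs
$$\hat u_j=\arg\min_u\Big\{|u|^2+\gamma\|u\|_1+\gamma^{-1}\|\hat\Sigma u-e_j\|_\infty\Big\},\qquad j=1,\dots,p. \tag{3.2}$$
2. Let $\tilde B_{jk}$ be the clipped mean of $(\hat u_j^TX)f_k(Y)$ over the second half.
3. Put $\hat S=\{j:\max_k|\tilde B_{jk}|>\lambda\}$. Obtain $\hat B$ from $\tilde B$ by setting the rows outside $\hat S$ to zero. Let $\hat P$ be the projection onto the first $d$ left singular vectors of $\hat B$.

The set $\hat S$ does not require knowledge of $d$. Program (3.2) is a variant of the approximate inverse of Javanmard and Montanari (2014), but no initial regression estimator is used.

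### 3.2. Asymptotic properties

**Lemma 2.** *Under Conditions* (i) *and* (ii), *with probability at least $1-p^{-A}$, every $j$ satisfies $|\hat u_j|\le C$ and $\|\Sigma\hat u_j-e_j\|_\infty\le C\gamma$.*

**Proof of Lemma 2.** By (3.1) and a union bound, we may assume $\|\hat\Sigma-\Sigma\|_{\max}\le C\gamma^2$. Let $u$ minimize $u^T\Sigma u/2-e_j^Tu+\gamma\|u\|_1$. Comparison with zero gives $|u|^2/(2\kappa)+\gamma\|u\|_1\le|u|$. Hence $|u|\le2\kappa$ and $\gamma\|u\|_1\le2\kappa$. The optimality condition gives $\|\Sigma u-e_j\|_\infty\le\gamma$, so $\|\hat\Sigma u-e_j\|_\infty\le C\gamma$.

The minimum in (3.2) is therefore at most $C$, and so is each of its three terms at $\hat u_j$. Finally,
$$\|\Sigma\hat u_j-e_j\|_\infty\le\|\hat\Sigma\hat u_j-e_j\|_\infty+C\gamma^2\|\hat u_j\|_1\le C\gamma. \qquad ∎$$

Define the weakest signal as $\delta=\min_a\|M^Tb_a\|_\infty$. It does not depend on the placement or on the law of $X$.

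**Theorem 2.** *Assume Conditions* (i)–(iii). *There is a constant $C_1$ such that, for all but a fraction $p^{-A}$ of the placements, with probability at least $1-p^{-A}$,*
$$\|\tilde B-\mathbb BM\|_{\max}\le C_1\Big(\sqrt{\frac{\log p}{n}}+\mu^\nu+\tau p^\epsilon\Big). \tag{3.3}$$
*On this event, the following hold for every $\lambda$ at least as large as the right side of* (3.3).

(a) *$\hat S\subseteq S$, with equality if $\delta>2\lambda$.*

(b) *If $h^{-1}MM^T\succeq m^2I_d$ with $m>0$, then $\|\hat P-\mathbb B\mathbb B^T\|_F\le6\lambda\sqrt q/m$.*

**Proof of Theorem 2.** Draw the placement from $\Pi$, and then draw the data. The $\hat u_j$ are computed from predictors only, so they are independent of the placement. Condition on them, on the event of Lemma 2. Put $U_j=\hat u_j^TX$ and $w=\Sigma\hat u_j-e_j$, and let $M_k$ be the $k$th column of $M$. Then
$$\tilde B_{jk}-(B_*)_{jk}=\big[\tilde B_{jk}-E\{U_jg_k(Z)\}\big]+\big[E\{U_jg_k(Z)\}-E(U_jZ^T)M_k\big]+\sum_as_aw_{j_a}b_a^TM_k .$$
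Since $E(U_j^2)\le C$, the first bracket is $O(\zeta)$ by (3.1), and the second is $O(\eta)$ by Theorem 1.

The terms of the last sum have conditional mean zero and are bounded by $C\gamma\mu$. As $|w|\le C$, their conditional variances add up to at most $C/p$. Lemma 1(b) bounds the sum by $C(\gamma\mu+p^{-1/2+\epsilon})$. This is at most $C(\zeta+\eta)$, because $2\gamma\mu\le\zeta+\mu^2$.

Use each of these bounds with a sufficiently large exponent in place of $A$, and take a union over $(j,k)$. Then (3.3) fails with joint probability at most $p^{-2A}$. Markov's inequality over placements gives the first assertion.

Part (a) is immediate from (3.3). For (b), the matrix $\hat B-B_*$ vanishes outside the rows in $S$ and has entries at most $2\lambda$ in absolute value. Since $B_*$ has rank $d$ and $\hat P\hat B$ is a best approximation of $\hat B$ of rank at most $d$,
$$m\sqrt h\,\|(I-\hat P)\mathbb B\|_F\le\|(I-\hat P)B_*\|_F\le2\|\hat B-B_*\|_F\le4\lambda\sqrt{qh}.$$
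Now use $\|\hat P-\mathbb B\mathbb B^T\|_F=\sqrt2\,\|(I-\hat P)\mathbb B\|_F$. ∎

**Corollary 2.** *Assume Conditions* (i)–(iii), *and suppose that $\tau\le c_0p^{-1/2}$, $\mu\le c_1q^{-1/2}$ and $\delta\ge c_2q^{-1/2}$. There is a constant $C$, depending also on $c_0,c_1,c_2$, with the following property. If*
$$C\le q\le p^{1-\epsilon},\qquad n\ge Cq\log p,\qquad\lambda=\frac{c_2}{3\sqrt q},$$
*then $P(\hat S=S)\ge1-p^{-A}$ for all but a fraction $p^{-A}$ of the placements.*

*Conversely, let $Y$ be binary and $q\le p^{1-\epsilon}$. Whatever the law of $X$, every procedure recovers $S$ with probability at most $2^np^{-\epsilon q}$, on average over placements.*

**Proof of Corollary 2.** Apply Theorem 2 with $\epsilon/4$ in place of $\epsilon$. The right side of (3.3) is at most a constant multiple of
$$q^{-1/2}\Big\{\sqrt{q\log p/n}+q^{-(\nu-1)/2}+p^{-\epsilon/4}\Big\},$$
which is below $\lambda$ when $C$ is large.

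For the converse, condition on the predictors and on any internal randomization. The procedure then has at most $2^n$ possible outputs, while $S$ is uniform on $\binom pq\ge p^{\epsilon q}$ sets. ∎

**Remark 2.** Suppose $\alpha>2$, $\mu\asymp q^{-1/2}$, $\tau\asymp p^{-1/2}$ and $m\asymp1$. With the smallest admissible $\lambda$, Theorem 2(b) gives subspace error $O(\sqrt{q\log p/n})$ whenever $n\le\min(q^2,p^{1-2\epsilon})$. In this range we recover the rate of sparse sliced inverse regression under linearity (Lin, Zhao, and Liu (2019)).

### 3.3. The SCAD max penalty and its algorithm

We now return to the setting of Wu and Li (2011), in which $q$ and $h$ are fixed. Their criterion is
$$Q(B)=\ell(B)+\sum_{j=1}^pp_\lambda(\|B_{j\cdot}\|_\infty),\qquad \ell(B)=\frac1n\sum_{i=1}^n|f(Y_i)-B^TX_i|^2.$$
Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001). Its derivative equals $\lambda$ on $[0,\lambda]$, decreases linearly to zero at $a_0\lambda$, where $a_0>2$, and vanishes thereafter. Started from $B^{(0)}=0$, their difference convex algorithm is
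$$B^{(t+1)}=\arg\min_B\Big\{\ell(B)+\sum_jp'_\lambda(\|B^{(t)}_{j\cdot}\|_\infty)\,\|B_{j\cdot}\|_\infty\Big\}. \tag{3.4}$$
The oracle estimator $\hat B^{\rm or}$ minimizes $\ell$ over matrices that vanish outside the rows in $S$.

For fixed $q$, a single family of good supports serves all coefficients, signs and links at once.

**Theorem 3.** *Fix $q$ and $h$, and assume Conditions* (i) *and* (ii). *Let $p\to\infty$ with $p=o(n^2)$ and $\tau\le p^{-2\epsilon}$. There are a constant $C_2$, not depending on $q$ or $h$, and families $\mathcal G_p$ containing all but a fraction $O(1/p)$ of the $q$-subsets of $\{1,\dots,p\}$, with the following property.*

*Take any sequence of regressions satisfying Condition* (iii) *with $S\in\mathcal G_p$, and any $\lambda$ with*
$$C_2h\mu^\nu\le\lambda<\frac{\delta}{a_0+1}. \tag{3.5}$$
*Then, with probability tending to one, $B^{(t)}=\hat B^{\rm or}$ for all $t\ge2$. This matrix is a strict local minimizer of $Q$, and its nonzero rows are exactly those in $S$.*

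The proof is in Appendix B.

**Remark 3.** If $\mu\le c_1q^{-1/2}$ and $\delta\ge c_2q^{-1/2}$, the interval (3.5) is nonempty once $q$ exceeds a constant. Its lower end does not tend to zero with $n$, and Example 4.2 shows that the customary choice $\lambda\to0$ can destroy selection consistency. For fixed $q$, the span of $\hat B^{\rm or}$ may retain a bias. Once $S$ is found, however, any fixed-dimensional estimator, such as that of Xia (2007), can be applied to the selected predictors. With probability tending to one, it coincides with its oracle version.

## 4. Examples

In this section $d=h=1$, $q\ge2$, and $b_a=\mu=q^{-1/2}$ for every $a$. The response takes the values $\pm1$, with $E(Y\mid X)=g(Z)$, and $f(y)=y$. All the designs have $\Sigma=I$, so $B_0=E\{Xg(Z)\}$.

### 4.1. A pairwise independent design

Let $W$ be uniform on the vector space $\mathbb F_2^N$, and put $X_j=(-1)^{j\cdot W}$. The predictors are the $p=2^N-1$ variables with $j\ne0$. They are pairwise independent signs, so $\tau=p^{-1/2}$. Together with $X_0=1$ they form an orthonormal basis of the functions of $W$, and $X_jX_l=X_{j+l}$.

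For $T\subseteq\{1,\dots,q\}$, put $j_T=\sum_{a\in T}j_a$, $s_T=\prod_{a\in T}s_a$, and $w_T(t)=(\cos t\mu)^{q-|T|}(\mathrm i\sin t\mu)^{|T|}$. Then
$$e^{\mathrm itZ}=\sum_Tw_T(t)s_TX_{j_T},\qquad\sum_T|w_T(t)|^2=1.$$
For nonempty $T$, conditioning on all indices but one shows that $\Pi(j_T=0)\le2/p$. The $s_T$ are orthonormal and independent of the indices. Hence, for every $T$,
$$\int\big|E(X_{j_T}e^{\mathrm itZ})-w_T(t)s_T\big|^2\,d\Pi\le\frac2p. \tag{4.1}$$
Limits below are in $\Pi$-probability.

**Example 4.1** (Linearity fails asymptotically). Let $g(z)=\sin z$ and $q\to\infty$. By (4.1) with $T$ empty, $E(e^{\mathrm itZ})\to e^{-t^2/2}$ for each $t$. The first derivatives in $t$ converge too, since the second derivatives are bounded by $E(Z^2)=1$. By Parseval's identity, the squared distance from $B_0$ to the span of $\mathbb B$ is
$$\mathrm{Var}(\sin Z)-\{E(Z\sin Z)\}^2\longrightarrow\frac{1-e^{-2}}2-e^{-1}>0.$$
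Unpenalized least squares is thus inconsistent however large $n$ is, while Corollary 2 gives exact selection for $q\le p^{1-\epsilon}$. It also follows that $\|B_0-B_*\|_{\max}$ is at least of order $p^{-1/2}=\tau$.

**Example 4.2** (The exponent of $\mu$). Let $q^2=o(p)$, and first take $g(z)=(\sin z+\cos z)/2$. With probability tending to one, $j_1+j_2\notin S\cup\{0\}$. By (4.1), this irrelevant predictor has coefficient
$$-\tfrac12s_1s_2(\cos\mu)^{q-2}\sin^2\mu+o(\mu^2),$$
which is of exact order $\mu^2$. So the exponent $2$ cannot be improved, even for analytic links.

If $q$ is fixed, this coefficient stays away from zero. Stationary points of $Q$ supported on $S$ are bounded in probability, so at any of them the derivative of $\ell$ in this coordinate also stays away from zero. Stationarity requires it to be at most $\lambda$ in absolute value. If $\lambda\to0$, then with probability tending to one no local minimizer of $Q$ has support $S$.

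Next let $q\to\infty$ and $1\le\alpha<2$, and take
$$g(z)=\tfrac12\sin z+\tfrac12\mu^\alpha\cos\{\pi(z/\mu-q)/2\}.$$
For $\alpha>1$ this lies in $\mathcal H(\alpha,L)$ with an absolute constant $L$, and for $\alpha=1$ it is uniformly Lipschitz. At $z=Z$, the cosine equals $\prod_as_aX_{j_a}$. The index $j_1+\dots+j_q$ lies outside $S\cup\{0\}$ with probability tending to one, and its coefficient has absolute value $\{1/2+o(1)\}\mu^\alpha$. So the exponent $\alpha$ is sharp.

By (4.1), the relevant coefficients all have absolute value $\{e^{-1/2}/2+o(1)\}\mu$. At $\alpha=1$ an irrelevant predictor therefore outranks every relevant one.

**Example 4.3** (Exceptional placements and zero signal). Let $q=4^k$. Let $H$ be the span of independent vectors $v_1,\dots,v_{2k}\in\mathbb F_2^N$, where $N\ge2k+2$. For $u\notin H$, consider
$$Z=X_u\prod_{l=1}^k\tfrac12\big(1+X_{v_{2l-1}}+X_{v_{2l}}-X_{v_{2l-1}+v_{2l}}\big).$$
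Expanding the product shows that this is a placement with support $u+H$. Every factor equals $\pm1$. For $g(z)=\sin\pi z$ we have $M=\pi e^{-\pi^2/2}\ne0$, but $g(Z)=0$. Disjoint supports thus give the same distribution of the data, and no procedure can succeed for all placements.

If instead $g$ is even, so that $M=0$, then $g(Z)=g(X_uZ)$ for every placement. The supports $S+u$ with $u\notin S$ are indistinguishable. Hence no method, including those based on higher inverse moments, can drop the signal condition over this class of designs.

These phenomena do not depend on the design being discrete. Replace $X$ by a standard normal vector with probability $\theta\in(0,1/2]$. Then the central subspace exists and is spanned by $\mathbb B$, and $\tau^2\le8/p$. The bias $B_0-B_*$ is only multiplied by $1-\theta$. In Example 4.3, the supports remain asymptotically indistinguishable if $\theta=o(1/n)$.

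### 4.2. A design with dependent squares

**Example 4.4.** Let $X_1$ be a random sign. Given $X_1$, let the $X_j$, $j\ge2$, be independent centered normal variables with variances $1+(-1)^jX_1/2$. Then $\Sigma=I$ and $|X|^2/p\to1$ in probability. If $1\notin S$, then
$$E(X_1\cos Z)=-e^{-1/2}\sinh(\bar e/4),\qquad \bar e=q^{-1}\sum_a(-1)^{j_a}.$$
When $q\to\infty$ and $q=o(p)$, the variable $\sqrt q\,\bar e$ is asymptotically standard normal under $\Pi$. The bias is thus of order $\mu$. Theorem 1 would be false if (2.2) involved $\Sigma$ alone.

## 5. Discussion

A large number of predictors does not by itself make the linearity condition true for sparse regressions. Under weak pairwise dependence, and for most placements, it makes the resulting bias small in every coordinate. That is enough for a regularized estimator.

Several questions remain. First, exact selection requires the weakest signal to exceed a multiple of $\mu^\nu$, which excludes regressions dominated by a few predictors. The bias of this order is real for least squares, but we do not claim that the restriction is necessary for methods that also fit the link. Second, when $q$ diverges, our exceptional set depends on the coefficients and the link. It would be useful to know how fast $q$ may grow while the uniformity of Theorem 3 persists. Finally, we have not tried to optimize the factor $p^\epsilon$ or the number of moments, and we have not studied data-driven choices of $\lambda$.

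## Appendix A: Technical Conditions

(i) $E(X_j)=0$, $E(X_j^2)=1$ and $E(X_j^8)\le K$ for $j=1,\dots,p$.

(ii) The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

(iii) $h\le p$, and for each $k$ we have $|f_k|\le1$ and $g_k\in\mathcal H(\alpha,L)$, where $\alpha\in(1,3)\setminus\{2\}$.

**Remark 4.** Conditions (i) and (ii) are Conditions (iv) and (v) of Wu and Li (2011), with eight moments in place of four. Under them, $\tau^2\le\kappa K^{3/4}/p$ in each of the following cases.

- The predictors are pairwise independent. The matrices in (2.2) are then diagonal.
- Each predictor takes two values. Then $X_j^r$ is affine in $X_j$, so nothing beyond (i) and (ii) is needed.
- The predictors are coordinatewise functions of a normal vector whose correlation matrix has norm at most $\kappa$. This follows from the Hermite expansion, since entrywise powers of that matrix also have norm at most $\kappa$.

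Condition (iii) concerns the smoothness of $g_k$, not of $f_k$. It holds for slice indicators when $Y$ is a function of $Z$ with three bounded derivatives plus independent normal noise. It also holds for logistic and probit responses.

## Appendix B: Proofs

**Proof of Theorem 1.**

*Step 1: reductions and smoothing.* Subtracting $z^TE\nabla g(G)$ from $g$ at most doubles $L$. We may therefore assume $E\nabla g(G)=0$, and we must bound $E\{Ug(Z)\}$. This quantity is always $O(1)$, because $E(U)=0$, $g$ is Lipschitz and $E|Z|^2\le\kappa d$. So assume $\eta\le1$, and redefine $\mu$ as $\eta^{1/\nu}$. Then
$$|b_a|\le\mu\le1,\qquad\tau\le\mu^\nu p^{-\epsilon}, \tag{B.1}$$
and the goal is the bound $C\mu^\nu$.

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980). In a normed space of dimension $D$, vectors of norm at most one that sum to zero can be ordered so that every partial sum has norm at most $D$. The symmetric matrices $b_ab_a^T-|b_a|^2I_d/d$ sum to zero and have operator norm at most $\mu^2$. Reordering the $b_a$ does not change the law of $\mathbb B$ under $\Pi$. Hence we may assume that all partial sums of these matrices, and so all tail sums, have norm at most $d^2\mu^2$.

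For $0\le a\le q$, define
$$\Gamma_a=\mu^2I_d+\sum_{l>a}b_lb_l^T,\qquad\sigma_a^2=\mu^2+\sum_{l>a}|b_l|^2.$$
The ordering ensures that
$$\lambda_{\min}(\Gamma_a)\ge\mu^2+\{(\sigma_a^2-\mu^2)/d-d^2\mu^2\}_+\ge\sigma_a^2/C.$$
Also $\mu^2\le\sigma_a^2\le d+1$, $\ \sigma_{a-1}^2-\sigma_a^2=|b_a|^2$, and $\sigma_{a-1}^2\le2\sigma_a^2$. For each fixed $\theta\ge0$ with $\theta\ne2$, it follows that
$$\sum_{l\le a}|b_l|^2\sigma_l^{-\theta}\le2^{\theta/2}\int_{\sigma_a^2}^{d+1}t^{-\theta/2}\,dt\le C\sigma_a^{-(\theta-2)_+}. \tag{B.2}$$

Put $g_a(z)=Eg(z+\Gamma_a^{1/2}G)$. Then
$$\|\nabla^kg_a\|_\infty\le C\sigma_a^{-(k-\alpha)_+}\ \ (1\le k\le6),\qquad\|g_q-g\|_\infty\le C\mu^\nu,\qquad|\nabla g_0(0)|\le C\mu^2. \tag{B.3}$$
The first bound is immediate for $k<\alpha$. For $k>\alpha$, split off from $\Gamma_a$ an isotropic part $\sigma_a^2I_d/C$. Put $\lfloor\alpha\rfloor$ derivatives on $g$ and the others on the isotropic normal density. The derivatives of that density integrate to zero, so the Hölder condition gives the bound. The second bound is Taylor's formula, with the linear term averaging to zero. The third holds because $N(0,(1+\mu^2)I_d)$ is within $C\mu^2$ of $N(0,I_d)$ in total variation.

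*Step 2: expansion.* Let $\psi_a$ be either $g_a$ or a fixed partial derivative of $g_a$. Write $D_a=b_a^T\nabla$ and $N_{ar}=|b_a|^r\|\nabla^r\psi_a\|_\infty$. We have $\psi_{a-1}(z)=E\psi_a(z+G_1b_a)$, with $G_1$ a standard normal scalar. Taylor's formula gives
$$\psi_a(z+xb_a)-\psi_{a-1}(z)=xD_a\psi_a(z)+\tfrac12(x^2-1)D_a^2\psi_a(z)+\varrho, \tag{B.4}$$
where
$$|\varrho|\le C(1+|x|^3)N_{a3},\qquad\big|\varrho-\tfrac16x^3D_a^3\psi_a(z)\big|\le C(1+x^4)N_{a4}. \tag{B.5}$$

Let $Z_a=\sum_{l\le a}s_lb_lX_{j_l}$. Suppose that $V$ is a square integrable function of $X$, not depending on the placement, with $\max_jE\{|V|(1+|X_j|^3)\}\le C$. Sum (B.4) over $l<a$, at $z=Z_{l-1}$ and $x=s_lX_{j_l}$. Since $\|\psi_a-\psi_{a-1}\|_\infty\le CN_{a1}$, we obtain
$$\Big|E\{V\psi_a(Z_{a-1})\}-E(V)\psi_0(0)-\sum_{l<a}\xi_l\Big|\le CN_{a1}+C\sum_{l<a}N_{l3}, \tag{B.6}$$
where
$$\xi_l=s_l\,\mathrm{Cov}\{VD_l\psi_l(Z_{l-1}),X_{j_l}\}+\tfrac12\mathrm{Cov}\{VD_l^2\psi_l(Z_{l-1}),X_{j_l}^2\}.$$
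The first term of $\xi_l$ has conditional mean zero because of the sign $s_l$. With $v^2=E(V^2)$, the moment assumption on $V$ and Lemma 1(a) give
$$|\xi_l|\le C(N_{l1}+N_{l2}),\qquad|\Pi_l\xi_l|\le C\tau vN_{l2},\qquad\Pi_l(\xi_l^2)\le C\tau^2v^2(N_{l1}+N_{l2})^2. \tag{B.7}$$

*Step 3: the inner martingales.* We claim that, outside a set of placements of measure at most $p^{-A}/2$, the following hold for all $a\le q$ and $j\le p$:
$$|E\{UX_j\nabla g_a(Z_{a-1})\}|\le C\mu^{\nu-1}, \tag{B.8}$$
$$|E\{U\nabla^3g_a(Z_{a-1})\}|\le C\mu\sigma_a^{\alpha-4}. \tag{B.9}$$
There are at most $Cp^2$ scalar inequalities. It suffices to derive each from Lemma 1(b), used with a larger exponent in place of $A$.

For (B.8), let $\psi_l$ be a first partial derivative of $g_l$, and take $V=UX_j1\{|X_j|\le1/\mu\}$. The truncation changes the expectation by at most $C\mu E(|U|X_j^2)\le C\mu\le C\mu^{\nu-1}$. We have $v\le1/\mu$. Hölder's inequality with exponents $2$, $8$ and $8/3$ verifies the moment assumption of Step 2. By (B.3) and $|b_l|\le\mu\le\sigma_l$,
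$$N_{l1}+N_{l2}\le C|b_l|\sigma_l^{\nu-2}\le C\mu^{\nu-1},\qquad N_{l2}\le C|b_l|^2\sigma_l^{\alpha-3},\qquad N_{l3}\le C\mu|b_l|^2\sigma_l^{\alpha-4}.$$
By (B.2), the right side of (B.6) is at most $C\mu^{\nu-1}$. Also $|E(V)\psi_0(0)|\le C\mu^2$.

Since $\alpha>1$, both $3-\alpha$ and $4-2\nu$ are less than $2$. Thus (B.2) and (B.7) give
$$|\xi_l|\le C\mu^{\nu-1},\qquad\sum_l|\Pi_l\xi_l|\le C\tau/\mu,\qquad\sum_l\Pi_l(\xi_l^2)\le C\tau^2/\mu^2.$$
By (B.1), $\tau/\mu\le\mu^{\nu-1}p^{-\epsilon}$. Lemma 1(b) applies with $R=C\mu^{\nu-1}$, and this proves (B.8).

For (B.9), let $\psi_l$ be a third partial derivative of $g_l$, and take $V=U$. Then $E(V)=0$ and $v\le1$. For $l\le a$,
$$N_{l1}+N_{l2}\le C|b_l|\sigma_a^{\alpha-4},\qquad N_{l2}\le C|b_l|^2\sigma_l^{\alpha-5},\qquad N_{l3}\le C\mu|b_l|^2\sigma_l^{\alpha-6}.$$
By (B.2), the right side of (B.6) is at most $C\mu\sigma_a^{\alpha-4}$. Moreover,
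$$|\xi_l|\le C\mu\sigma_a^{\alpha-4},\qquad\sum_{l<a}|\Pi_l\xi_l|\le C\tau\sigma_a^{\alpha-3},\qquad\sum_{l<a}\Pi_l(\xi_l^2)\le C\tau^2\sigma_a^{2\alpha-8}.$$
As $\tau\le\mu p^{-\epsilon}$ and $\sigma_a\le C$, Lemma 1(b) applies with $R=C\mu\sigma_a^{\alpha-4}$. This proves (B.9).

*Step 4: the outer martingale.* Now take $\psi_a=g_a$, and use the second bound in (B.5). Since $E\{Ug_0(0)\}=0$,
$$E\{Ug_q(Z)\}=\sum_a\chi_a+\frac16\sum_as_aE(X_{j_a}^3)\,E\{UD_a^3g_a(Z_{a-1})\}+\varrho', \tag{B.10}$$
where
$$\chi_a=\sum_{r=1}^3\frac{s_a^r}{r!}\,\mathrm{Cov}\{UD_a^rg_a(Z_{a-1}),X_{j_a}^r\},\qquad|\varrho'|\le C\sum_a|b_a|^4\sigma_a^{\alpha-4}.$$
The bound on $\varrho'$ uses $E(|U|X_j^4)\le K^{1/2}$. When (B.9) holds, the last two terms of (B.10) are together at most
$$C\mu^2\sum_a|b_a|^2\sigma_a^{\alpha-4}\le C\mu^{2-(2-\alpha)_+}=C\mu^\nu$$
in absolute value.

Let $J_a$ be the indicator that (B.8) holds at step $a$ for every $j$. It depends only on the first $a-1$ pairs. If $J_a=1$, the term $r=1$ of $\chi_a$ is at most $C|b_a|\mu^{\nu-1}\le C\mu^\nu$ in absolute value, whichever index $j_a$ is drawn. By (B.3), the terms $r=2$ and $r=3$ are bounded by $C|b_a|^2\sigma_a^{\nu-2}$ and $C|b_a|^3\sigma_a^{\alpha-3}$. Both are at most $C\mu^\nu$. Hence $|J_a\chi_a|\le C\mu^\nu$.

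Only the term $r=2$ contributes to the conditional mean of $\chi_a$. Also $\|D_a^rg_a\|_\infty\le C|b_a|$ for $r=1,2,3$. Lemma 1(a) and (B.2) give
$$\sum_a|\Pi_a(J_a\chi_a)|\le C\tau\sum_a|b_a|^2\sigma_a^{\nu-2}\le C\tau,\qquad\sum_a\Pi_a(J_a\chi_a^2)\le C\tau^2\sum_a|b_a|^2\le C\tau^2.$$
By (B.1), Lemma 1(b) applies with $R=C\mu^\nu$. Therefore $|\sum_aJ_a\chi_a|\le C\mu^\nu$ outside a set of measure at most $p^{-A}/2$.

Off the exceptional set of Step 3, every $J_a$ equals one. Outside the two exceptional sets, (B.10) thus yields $|E\{Ug_q(Z)\}|\le C\mu^\nu$. By (B.3), the same bound holds with $g$ in place of $g_q$. ∎

**Proof of Theorem 3.**

*Step 1: a uniform bias bound.* Let $b$ be a $q\times d$ matrix with orthonormal columns and nonzero rows. Its largest row norm $\mu(b)$ satisfies $1/q\le\mu(b)^2\le\mu(b)^\nu$. For $g\in\mathcal H(\alpha,L)$ and $x\in\mathbb R^q$, put
$$r_{b,g}(x)=g(b^Tx)-g(0)-x^Tb\,E\nabla g(G).$$
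These functions vanish at the origin and are uniformly Lipschitz. By the Arzelà–Ascoli theorem, they form a totally bounded set in the norm $\sup_x|r(x)|/(1+|x|^2)$.

Let $X_S$ list the predictors in $S$ in increasing order. Then $E\{|X_j|(1+|X_S|^2)\}\le Cq$. Take a sufficiently fine net within each of the finitely many dyadic ranges of $\mu(b)$. This gives a finite set $\mathcal N$ of pairs, not depending on $p$, such that every $(b,g)$ has some $(b',g')\in\mathcal N$ with
$$\mu(b')\le2\mu(b),\qquad\max_{j,S}\big|E\{X_j(r_{b,g}-r_{b',g'})(X_S)\}\big|\le1/q.$$

Apply Theorem 1, with $A=2$, to every member of $\mathcal N$ and every $U=X_j$. At most a fraction $|\mathcal N|/p$ of the placements is exceptional. Discard $S$ if its increasing placement with positive signs is exceptional. This removes at most a fraction $2^qq!\,|\mathcal N|/p$ of the sets. For large $p$ we have $\tau p^\epsilon\le1/q$. Every regression satisfying Condition (iii) on a remaining set then has
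$$\|E\{Xf(Y)^T\}-\Sigma B_*\|_{\max}\le C\mu^\nu, \tag{B.11}$$
with $C$ not depending on $q$.

*Step 2: the covariance matrix.* Put $t_0=1/(8\kappa q)$, and call $j$ and $l$ linked if $|\Sigma_{jl}|>t_0$. Each index is linked to itself. Since $\sum_l\Sigma_{jl}^2\le\kappa$, each index has at most $\kappa/t_0^2$ links. Discard $S$ if two of its elements are linked to a common index. This removes a further fraction $O(1/p)$, and the sets that remain form $\mathcal G_p$.

Let $\|\cdot\|_{\rm row}$ denote the largest absolute row sum, a submultiplicative norm. Condition (ii) gives $|\Sigma_{jl}|\le1-1/\kappa$ for $j\ne l$. For $S\in\mathcal G_p$, it follows that
$$\|\Sigma_{SS}-I\|_{\rm row}\le qt_0,\qquad\|\Sigma_{S^cS}\|_{\rm row}\le1-1/\kappa+qt_0.$$

Put $\bar\Sigma=n^{-1}\sum_iX_iX_i^T$ and $\Delta=n^{-1}\sum_iX_if(Y_i)^T-\bar\Sigma B_*$. The variables $X_jX_l$ and $X_jf_k(Y)$ have bounded fourth moments. Each of their sample means therefore deviates from its expectation by a given fixed amount with probability $O(n^{-2})$. We need only those with $l\in S$, so there are at most $p(q+h)=o(n^2)$ of them. With probability tending to one, (B.11) then gives
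$$\|\Delta\|_{\rm row}\le Ch\mu^\nu,\qquad\|\bar\Sigma_{SS}-I\|_{\rm row}\le\frac1{4\kappa},\qquad\|\bar\Sigma_{S^cS}\|_{\rm row}\le1-\frac3{4\kappa}.$$
If $C_2$ is large enough, these imply
$$\|\Delta\|_{\rm row}<\frac\lambda{8\kappa},\qquad\|\bar\Sigma_{SS}^{-1}\|_{\rm row}\le\frac43,\qquad\|\bar\Sigma_{S^cS}\bar\Sigma_{SS}^{-1}\|_{\rm row}\le1-\frac1{2\kappa}. \tag{B.12}$$

*Step 3: the iterations.* We use the witness construction of Wainwright (2009) and the two-step argument of Fan, Xue, and Zou (2014). Consider
$$\ell(B)+\sum_j\lambda_j\|B_{j\cdot}\|_\infty, \tag{B.13}$$
where $\lambda_j=\lambda$ for $j\notin S$ and $0\le\lambda_j\le\lambda$ for $j\in S$. The gradient of $\ell$ is $2\{\bar\Sigma(B-B_*)-\Delta\}$.

Let $\check B$ minimize (B.13) among matrices supported on the rows in $S$. Its optimality condition reads
$$\bar\Sigma_{SS}(\check B-B_*)_S=\Delta_S-\Lambda/2$$
for a subgradient $\Lambda$ with $\|\Lambda\|_{\rm row}\le\lambda$. By (B.12),
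$$\|\check B-B_*\|_{\rm row}\le\lambda,\qquad\|\{\nabla\ell(\check B)\}_{S^c}\|_{\rm row}\le\Big(1-\frac1{2\kappa}\Big)\lambda+4\|\Delta\|_{\rm row}<\lambda.$$
So $\check B$ minimizes (B.13) without the support constraint. All minimizers have the same fitted values, and hence the same gradient. The strict inequality forces them to vanish outside $S$, and $\bar\Sigma_{SS}$ is invertible. The minimizer is therefore unique. By (3.5), each of its rows in $S$ satisfies $\|\check B_{j\cdot}\|_\infty\ge\delta-\lambda>a_0\lambda$.

The first iteration of (3.4) is (B.13) with all weights equal to $\lambda$. By what we have shown, the next weights are zero on $S$ and $\lambda$ elsewhere. Hence $B^{(2)}=\hat B^{\rm or}$. This matrix produces the same weights again, so it is a fixed point. In a neighborhood of it, $Q$ differs by a constant from (B.13) with these weights. It is thus a strict local minimizer of $Q$. ∎
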